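# A short proof of the second-order optimality conditions for two-step descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Liu and Wang stated four second-order necessary conditions for quasisingular controls of linear time-invariant two-step descriptor systems with regular commuting matrix pairs, convex control sets and smooth data. We derive all four from one lemma on a single step and the chain rule, without a second-order increment formula. The printed conditions contain a sign error and omit a factor 2, so we prove them in corrected form. For index one, the case treated by those authors, they hold for every variation when the initial conditions are imposed on $E_ix_i$. For a fully prescribed initial state, or for higher index, we prove them for feasible variations, with additional derivative terms in higher index. Examples show that the printed statement fails without these changes.

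**Keywords:** descriptor systems; multistage processes; quasisingular controls; second-order necessary conditions; cost-to-go

**Mathematics Subject Classification:** 49K15, 34A09, 34A38

## 1. Introduction

Many controlled processes run in stages, the final state of one stage determining the initial state of the next. When the stages involve algebraic constraints, one is led to the two-step descriptor system

$$
E_i\dot x_i=f_i(t,x_i,u_i),\qquad t\in[t_{i-1},t_i],\quad i=1,2,
$$

with initial data $g_1(v_1)$ and $g_2(x_1(t_1),v_2)$. The matrices $E_i$ may be singular, and $v_1,v_2$ are control parameters.

For $E_i=I$, Ismailov and Mansimov [2,3] obtained first- and second-order conditions. Related conditions for quasisingular controls of one-step systems appear in Mansimov's work [4]. For one-step descriptor systems, the linear solution formula is due to Campbell, Meyer and Rose [6], and optimality conditions and the role of the formal adjoint equation were studied by Kunkel and Mehrmann [7,8].

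Wang, Liu and Wang [1] brought these two subjects together. Their main result, [1, Theorem 4.1], gives four second-order inequalities for linear time-invariant dynamics, one for each of $u_1,u_2,v_1,v_2$. Their proof, the only one we know, expands the increment of the cost to second order with five remainder terms. It then passes to an expansion in the size of the variation by a scheme cited from [5], and treats the four controls separately.

The purpose of this paper is to give a simpler proof. Within one step the state is exactly affine in the initial value and the control, so the second derivatives of the cost of that step can be read off. Seen from the first step, the whole second step is just a terminal cost. One lemma therefore serves both steps, and the chain rule joins them. No second-order remainder or expansion of the coupled trajectory is needed, and the four inequalities become two formulas indexed by the step.

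The idea of passing the gradient and Hessian of a cost-to-go backwards is not ours. It underlies differential dynamic programming [9], including its versions with reset maps [10], and the matrices $\Psi_i$ below are analogues of the matrix impulses of Gabasov and Kirillova [11]. Our contribution is to use this idea to prove the theorem of [1] and to correct its statement, which is false as printed. Remark 4.2 lists the corrections.

Section 2 formulates the problem. Section 3 contains the one integration by parts that we need, and uses it to prove the first-order theorem of [1] under two hypotheses left implicit there. Section 4 proves the main theorem. Section 5 gives counterexamples, and Section 6 concludes.

## 2. Preliminaries

Fix $t_0<t_1<t_2$, and let $T_i=[t_{i-1},t_i]$. A star denotes transposition. We minimize

$$
J=\sum_{i=1}^2\Big[\varphi_i(x_i(t_i))+\int_{T_i}f_i^0(t,x_i,u_i)\,dt\Big] \tag{2.1}
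$$

subject to

$$
\begin{cases}
(E_ix_i)'=f_i(t,x_i,u_i),\qquad E_ix_i(t_{i-1})=E_ia_i,\\
a_1=g_1(v_1),\qquad a_2=g_2(x_1(t_1),v_2),\\
u_i(t)\in U_i\subset\mathbb R^r,\qquad v_i\in V_i\subset\mathbb R^q,
\end{cases} \tag{2.2}
$$

where $E_i\in\mathbb R^{n\times n}$. The functions $g_i$ are $C^2$, and so are the $\varphi_i$ except in Section 3. The functions $f_i,f_i^0$ and their derivatives in $(x_i,u_i)$ up to order two are continuous.

A *process* is a solution of (2.2) in which $x_i,u_i$ are bounded, measurable and defined at every point, $E_ix_i$ is absolutely continuous, and the differential equation holds almost everywhere. Optimality refers to a given class of *admissible* processes. By default, all processes are admissible.

**Remark 2.1.** For index one, the default initial condition is the one used by the solution formula [1, (4.6)]. The problem statement in [1] asks instead for absolutely continuous $x_i$ with $x_i(t_{i-1})=a_i$. This is just a smaller admissible class, and our proofs apply to any class.

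Fix a reference process $(x^0,u^0,v^0)$ with initial data $a_i^0$. Put

$$
H_i=\psi_i^*f_i-f_i^0,\qquad L_i=\psi_i(t_{i-1})^*E_ig_i .
$$

Subscripts after a comma denote derivatives evaluated on the reference process, and $\Delta$ denotes an increment from that process. The adjoint system is

$$
(E_i^*\psi_i)'=-H_{i,x},\qquad E_1^*\psi_1(t_1)=-p_1+L_{2,x},\qquad E_2^*\psi_2(t_2)=-p_2, \tag{2.3}
$$

where $\psi_i$ is bounded and measurable and $E_i^*\psi_i$ is absolutely continuous. For smooth $\varphi_i$, we take $p_i=\nabla\varphi_i(x_i^0(t_i))$. In general $p_i$ is a Fréchet supergradient, which means that

$$
\Delta\varphi_i\le p_i^*\Delta x_i(t_i)+o(|\Delta x_i(t_i)|).
$$

When only one step is involved, we often drop the index $i$ from its data.

## 3. First-order necessary conditions

In this section the $f_i$ may be nonlinear.

**Lemma 3.1.** *Let $\psi$ solve the differential equation in (2.3) on $T_i$. For small $\varepsilon>0$, let $x^0+\Delta x$ solve the state equation on $T_i$ with control $u^0+\varepsilon w$, where $w$ is bounded and measurable and $\sup|\Delta x|=O(\varepsilon)$. Then*

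$$
\int_{T_i}\Delta f^0\,dt=\big[\psi^*E\Delta x\big]_{t_{i-1}}^{t_i}-\varepsilon\int_{T_i}H_u^*w\,dt+o(\varepsilon). \tag{3.1}
$$

*Proof.* The product rule applies to $\psi^*E\Delta x$. Indeed, this function equals $(E^*\psi)^*E^+(E\Delta x)$, where $E^+$ is the Moore–Penrose inverse, and the derivatives of $E^*\psi$ and $E\Delta x$ lie in the ranges of $E^*$ and $E$. Thus, almost everywhere,

$$
(\psi^*E\Delta x)'=-H_x^*\Delta x+\psi^*\Delta f=\Delta f^0+(\Delta H-H_x^*\Delta x).
$$

The last bracket is $\varepsilon H_u^*w+o(\varepsilon)$ uniformly in $t$. Integration gives (3.1). ∎

The next theorem is not used in Section 4.

**Theorem 3.1.** *Let the reference process be optimal, let $p_1,p_2$ be Fréchet supergradients, and suppose that (2.3) has a solution. Let $w_i$ be bounded and measurable, and suppose that for small $\varepsilon>0$ the controls $(u^0+\varepsilon w,v^0+\varepsilon\eta)$ have admissible trajectories with $\sup|\Delta x_i|=O(\varepsilon)$. Then*

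$$
\sum_{i=1}^2\Big[\int_{T_i}H_{i,u}^*w_i\,dt+L_{i,v}^*\eta_i\Big]\le0. \tag{3.2}
$$

*If $U_i,V_i$ are open and such trajectories exist whenever the perturbed controls stay in $U_i,V_i$ for small $\varepsilon$, then $H_{i,u}=0$ almost everywhere and $L_{i,v}=0$.*

*Proof.* The initial conditions give $\psi_i(t_{i-1})^*E_i\Delta x_i(t_{i-1})=\Delta L_i$. By (3.1) and (2.3),

$$
0\le\Delta J\le L_{2,x}^*\Delta x_1(t_1)-\Delta L_1-\Delta L_2-\varepsilon\sum_i\int_{T_i}H_{i,u}^*w_i\,dt+o(\varepsilon).
$$

Expanding $\Delta L_i$ to first order and dividing by $\varepsilon$ gives (3.2). For open sets, take $\eta_i=L_{i,v}$. Take $w_i=H_{i,u}$ where $\operatorname{dist}(u_i^0(t),\mathbb R^r\setminus U_i)>1/m$, and $w_i=0$ elsewhere. Then let $m\to\infty$. ∎

The last assertion is the conclusion of [1, Theorem 3.1]. The proof there uses both the solvability of (2.3) and the existence of nearby trajectories without assuming them. Example 5.5 shows that neither is automatic.

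## 4. Generalized second-order necessary conditions

From now on $U_i,V_i$ are convex and

$$
f_i=A_ix_i+B_iu_i+h_i(t). \tag{4.1}
$$

We keep the two assumptions of [1]:

$(\mathcal H_1)$ $\det(\lambda_iE_i+A_i)\ne0$ for some $\lambda_i\in\mathbb C$.

$(\mathcal H_2)$ $E_iA_i=A_iE_i$.

**Definition 4.1.** The reference control is *quasisingular* if (2.3) has a solution for which

- for almost every $t\in T_i$, we have $H_{i,u}(t)^*(u-u_i^0(t))=0$ for all $u\in U_i$;
- $L_{i,v}^*(v-v_i^0)=0$ for all $v\in V_i$.

Assume that the reference control is optimal and quasisingular, and fix such a solution $\psi$.

### 4.1. Solutions and notation

We recall the solution formula of [6] for one step. The index $k=k_i$ of $E$ is the least $k\geq 0$ with $\operatorname{rank}E^k=\operatorname{rank}E^{k+1}$. The Drazin inverse $E^D$ inverts $E$ on the range of $E^k$ and vanishes on the kernel of $E^k$. It is a polynomial in $E$, so the projector $P=EE^D$ commutes with $A$. Put

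$$
\begin{gathered}
X(t)=e^{E^DA(t-t_{i-1})}P,\qquad S_j=-(EA^D)^jA^D(I-P),\\
R(t,s)=e^{E^DA(t-s)}E^D\ \text{ for } s\le t,\qquad R(t,s)=0\ \text{ for } s>t.
\end{gathered} \tag{4.2}
$$

Call a bounded measurable function $w$ *regular* if $S_jBw\in C^j$ for $1\le j<k$. For $k\le1$ this is no restriction. If $w$ is regular, any solution of $(El)'=Al+Bw$ with $El(t_{i-1})=E\alpha$ is

$$
l=X\alpha+\Lambda w,\qquad (\Lambda w)(t)=\int_{T_i}R(t,s)Bw(s)\,ds+\sum_{0\le j<k}(S_jBw)^{(j)}(t). \tag{4.3}
$$

To see this, multiply the equation by $E^D$. This gives $(Pl)'=E^DA\,Pl+E^DBw$ with $Pl(t_{i-1})=P\alpha$, which accounts for $X\alpha$ and the integral. On $\ker P$ the matrix $E$ is nilpotent, so $A$ is invertible there by $(\mathcal H_1)$ and $(\mathcal H_2)$. Hence $z=(I-P)l$ satisfies $z=S_0Bw+(EA^Dz)'$, and iteration gives the sum.

Conversely, substitution shows that (4.3) solves the differential equation for every $\alpha$. If $k\le1$, it also meets the initial condition, because $EP=E$ and $ES_0=0$.

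The equation determines $l$ almost everywhere. As in [1], we take (4.3) to hold at every $t$ for differences of trajectories, which fixes the endpoint values. For $k\le1$, this amounts to imposing the algebraic part of the state equation at every $t$.

**Definition 4.2.** A regular variation $w$ of $u_i$ is *feasible* if replacing $u_i^0$ by $u_i^0+\varepsilon w$, with the other three controls unchanged, gives an admissible process for all small $\varepsilon\ge0$. Feasible variations $\eta$ of $v_i$ are defined in the same way.

If $k_1,k_2\le1$, then by convexity every variation $w=u_i-u_i^0$ or $\eta=v_i-v_i^0$ with values of $u_i$ in $U_i$ and $v_i\in V_i$ is feasible for the default class.

Write $\varphi_i''$ for the Hessian of $\varphi_i$ at $x_i^0(t_i)$. Define symmetric matrices, in the order $W_2,\Psi_2,W_1,\Psi_1,N_i$, by

$$
\begin{aligned}
W_2&=-\varphi_2'',\qquad W_1=-\varphi_1''+L_{2,xx}+g_{2,x}^*\Psi_2\,g_{2,x},\\
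\Psi_i&=X_i(t_i)^*W_iX_i(t_i)+\int_{T_i}X_i^*H_{i,xx}X_i\,dt,\\
N_i&=L_{i,vv}+g_{i,v}^*\Psi_i\,g_{i,v}.
\end{aligned} \tag{4.4}
$$

With $l=\Lambda_iw$, put

$$
Q_i(w)=l(t_i)^*W_i\,l(t_i)+\int_{T_i}\big(l^*H_{i,xx}l+2w^*H_{i,ux}l+w^*H_{i,uu}w\big)\,dt. \tag{4.5}
$$

### 4.2. One step

Fix a step $i$, a regular $w$ and a terminal cost $\Phi\in C^2(\mathbb R^n)$. For $a\in\mathbb R^n$ and $\varepsilon\in\mathbb R$, let $x=x^0+X(a-a^0)+\varepsilon\Lambda w$ and

$$
F(a,\varepsilon)=\Phi(x(t_i))+\int_{T_i}f^0(t,x,u^0+\varepsilon w)\,dt+\psi(t_{i-1})^*E\big(x(t_{i-1})-a\big). \tag{4.6}
$$

The last term is affine in $(a,\varepsilon)$. It vanishes whenever $x$ meets the initial condition, and so identically if $k\le1$.

**Lemma 4.1.** *Suppose that $\Phi$ has gradient $-E^*\psi(t_i)$ and Hessian $-W_i$ at $x^0(t_i)$. Then $F$ is $C^2$, and at $(a^0,0)$*

$$
F_a=-E^*\psi(t_{i-1}),\qquad F_\varepsilon=-\int_{T_i}H_u^*w\,dt,\qquad F_{aa}=-\Psi_i,\qquad F_{\varepsilon\varepsilon}=-Q_i(w).
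$$

*Proof.* The state and the control are affine in $(a,\varepsilon)$ with bounded coefficients. So $F$ is $C^2$ and may be differentiated under the integral. By (4.1), the Hessian of $f^0$ in $(x,u)$ is minus that of $H$, which gives the two second derivatives.

Next apply Lemma 3.1 along $a=a^0+\varepsilon\alpha$. Since $\Delta\Phi=-\psi(t_i)^*E\Delta x(t_i)+o(\varepsilon)$, all terms containing $\Delta x$ cancel, and

$$
F(a^0+\varepsilon\alpha,\varepsilon)-F(a^0,0)=-\varepsilon\Big[\psi(t_{i-1})^*E\alpha+\int_{T_i}H_u^*w\,dt\Big]+o(\varepsilon).
$$

As $\alpha$ is arbitrary, this gives the two first derivatives. ∎

Let $\xi$ be one argument of $g_i$, any other argument being held at its reference value. Under the hypothesis of the lemma, the chain rule shows that at the reference point

$$
\xi\mapsto F(g_i,0)\quad\text{has gradient }-L_{i,\xi}\ \text{ and Hessian }-L_{i,\xi\xi}-g_{i,\xi}^*\Psi_i\,g_{i,\xi}. \tag{4.7}
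$$

### 4.3. Two steps

Let $F_i$ be the function (4.6) for step $i$ with the terminal cost

$$
\Phi_2=\varphi_2,\qquad \Phi_1(x)=\varphi_1(x)+F_2\big(g_2(x,v_2^0),0\big).
$$

Lemma 4.1 applies to $\Phi_2$ by (2.3) and (4.4). By (4.7) with $\xi=x_1$, the function $\Phi_1$ has gradient $p_1-L_{2,x}=-E_1^*\psi_1(t_1)$ and Hessian $-W_1$ at $x_1^0(t_1)$. So the lemma applies to $\Phi_1$ as well.

Along a feasible variation of $u_i$ or $v_i$, the cost $J$ equals $F_i$ up to a constant. Indeed, for $i=2$ the first step does not change, and for $i=1$ the cost of the second step is contained in $\Phi_1$. Denote the resulting $C^2$ function of $\varepsilon$ by $j$.

**Case I: a variation $w$ of $u_i$.** Here $j(\varepsilon)=F_i(a_i^0,\varepsilon)$, and Lemma 4.1 gives

$$
j'(0)=-\int_{T_i}H_{i,u}^*w\,dt,\qquad j''(0)=-Q_i(w).
$$

**Case II: a variation $\eta$ of $v_i$.** Here $j(\varepsilon)=F_i(g_i,0)$ with $g_i$ evaluated at $v_i^0+\varepsilon\eta$, and (4.7) gives

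$$
j'(0)=-L_{i,v}^*\eta,\qquad j''(0)=-\eta^*N_i\eta.
$$

In both cases quasisingularity gives $j'(0)=0$, and optimality gives $j(\varepsilon)\ge j(0)$ for small $\varepsilon\ge0$. Hence $j''(0)\ge0$.

It remains to write $Q_i$ in the kernel form of [1]. If $k_i\le1$, then $l=\zeta+Dw$, where $D=S_0B$ and $\zeta(t)=\int_{T_i}R(t,s)Bw(s)\,ds$. Substituting in (4.5) and applying Fubini's theorem, we get

$$
\begin{aligned}
Q_i(w)={}&\iint_{T_i^2}w(\tau)^*\big[B^*K_{i1}(\tau,s)+2K_{i2}(\tau,s)\big]Bw(s)\,ds\,d\tau+\int_{T_i}w^*K_i(t)w\,dt\\
&+\zeta(t_i)^*W_i\zeta(t_i)+w(t_i)^*D^*W_i\big[2\zeta(t_i)+Dw(t_i)\big],
\end{aligned} \tag{4.8}
$$

where

$$
\begin{aligned}
K_{i1}(\tau,s)&=\int_{\max(\tau,s)}^{t_i}R(t,\tau)^*H_{xx}(t)R(t,s)\,dt,\\
K_{i2}(\tau,s)&=\big[H_{ux}(\tau)+D^*H_{xx}(\tau)\big]R(\tau,s),\\
K_i(t)&=H_{uu}(t)+2H_{ux}(t)D+D^*H_{xx}(t)D.
\end{aligned}
$$

This completes the proof of the main theorem.

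**Theorem 4.1.** *Let (4.1), $(\mathcal H_1)$ and $(\mathcal H_2)$ hold, let $U_i,V_i$ be convex, and let $(u^0,v^0)$ be an optimal quasisingular control. Then, for $i=1,2$,*

$$
Q_i(w)\le0\qquad\text{and}\qquad \eta^*N_i\eta\le0
$$

*for all feasible variations $w$ of $u_i$ and $\eta$ of $v_i$. If $k_i\le1$, then $Q_i$ is given by (4.8).*

*In particular, if $k_1,k_2\le1$ and the admissible class is the default one, the inequalities hold for $w=u_i-u_i^0$ and $\eta=v_i-v_i^0$, with any bounded measurable $u_i:T_i\to U_i$ and any $v_i\in V_i$.*

**Remark 4.1.** In the notation of [1],

$$
M_1=X_1g_{1,v},\quad M_2=X_2g_{2,x},\quad M_3=X_2g_{2,v},\quad K=W_1,\quad K_3=N_1,\quad K_4=N_2 .
$$

So the two inequalities for $N_i$ are exactly [1, (4.13), (4.14)]. With the corrections below, $Q_1\le0$ and $Q_2\le0$ in the form (4.8) are [1, (4.9), (4.10)]. For $i=1$, that paper writes part of $\zeta(t_1)^*W_1\zeta(t_1)$ as a double integral and includes it in its kernel $K_{11}$.

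**Remark 4.2.** Theorem 4.1 differs from the printed statement in the following ways.

1. The matrix $T_0^i$ of [1] must be $S_0=-A^D(I-P)$. It is printed with the opposite sign, which belongs to the equation $E\dot x+Ax=Bu$.
2. The middle term of $K_1(t)$ needs the factor 2, which [1] does have in $K_2(t)$.
3. In the double integrals, $R(\tau,s)$ must be read as zero for $s>\tau$.
4. If the whole initial state is prescribed, an arbitrary variation need not be feasible. The proof in [1] treats every variation as feasible. Whenever that is so, Theorem 4.1 also covers every variation.
5. The reduction to index one in [1, Remark 4.2] does lose generality. For higher index, (4.5) must be used with the derivative terms of (4.3).

## 5. Examples

In all examples, $T_1=[0,1]$, $T_2=[1,2]$ and $U_i=V_i=(-1,1)$. We write $x_1=(y,z)^*$, $u_1=u$ and $v_1=v$. Unless stated otherwise,

$$
E_i=\operatorname{diag}(1,0),\qquad A_i=\operatorname{diag}(0,1),
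$$

and $B_i,h_i,g_i,f_i^0,\varphi_i$ are zero. The reference process is zero. In the first four examples it is quasisingular with $\psi_i=0$.

**Example 5.1 (the sign and the factor).** Let $B_1=(0,1)^*$ and $f_1^0=-u(u+z)$. Then $z=-u$ and $J\equiv0$, so the reference process is optimal. Only the term with $K_1(t)$ survives in (4.8), and $K_1(t)=2-2=0$.

The printed formula gives $K_1(t)=3$. Correcting only the sign gives $1$, and correcting only the factor gives $4$. Each of these violates [1, (4.9)] for every nonzero smooth variation with $w(0)=0$. Such variations are feasible under both readings in Remark 2.1.

**Example 5.2 (the kernel).** Let $B_1=(1,0)^*$, $f_1^0=-uy$ and $\varphi_1=y^2/2$. Then $\dot y=u$ and again $J\equiv0$. If $R$ is not cut off at $s=\tau$, the right side of (4.8) becomes $(\int_0^1w\,dt)^2$, which can be positive.

**Example 5.3 (feasibility).** Let $g_1(v)=(v,v^2)^*$ and $\varphi_1=-y^2$, and require $x_1(0)=g_1(v)$. Since $z=0$, only $v=0$ is admissible, so it is optimal. Yet $N_1=2>0$.

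**Example 5.4 (index two).** Let

$$
E_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad A_1=I,\qquad B_1=\begin{pmatrix}0\\1\end{pmatrix},\qquad f_1^0=y^2-u^2 .
$$

Then $z=-u$, $y=-\dot u$ and $u(0)=0$. Since $\int_0^1u^2\,dt\le\frac12\int_0^1\dot u^2\,dt$, we have $J\ge0$, and the reference process is optimal. The index-one expression (4.8) equals $2\int_0^1w^2\,dt$, which is positive for $w\ne0$. Formula (4.5) gives the correct value $2\int_0^1(w^2-\dot w^2)\,dt\le0$.

**Example 5.5 (the hypotheses of Theorem 3.1).** Let $\varphi_2$ be the second coordinate of $x_2$. Then $J\equiv0$, but the condition $E_2^*\psi_2(2)=-(0,1)^*$ in (2.3) cannot be met.

Alternatively, keep $\varphi_2=0$ and take $f_1=(0,z^2+u^2)^*$ and $f_1^0=u$. Now (2.3) is solvable, and $u=0$ is optimal because it is the only admissible control up to null sets. But $H_{1,u}=-1$ for every $\psi_1$.

## 6. Conclusions

For linear time-invariant two-step descriptor systems, the corrected conditions of [1] say that the second derivative of the cost is nonnegative along feasible variations of each control. Because each step is affine, one lemma computes these derivatives, and the chain rule carries them across the switching point. The argument does not depend on the index, which matters only for the feasibility of variations and the explicit form (4.8).

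The proof relies on the affine dynamics assumed in [1, Theorem 4.1]. We make no second-order claim for nonlinear descriptor systems or for a free switching time.
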